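\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathsf D}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Spiking Neural Networks with Slowly Fading\\ Elephant Reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Najman, Papageorgiou and da Silveira proved that the undriven replica
mean-field dynamics of spiking neurons with Elephant reinforcement has only
silent invariant measures. We determine how far this theorem survives when both
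reinforcement variables decay at a small rate $\eps$. We assume a positive
threshold coefficient, a leakage rate $\gamma\in(0,1)$ and a memory parameter
$p\in[0,1)$. For $p<(7+\gamma)/8$, active invariant measures exist, and all of
them have firing rates of exact order $\eps$. For $p>(7+\gamma)/8$, we construct
invariant measures whose firing rate tends to $(8p-7-\gamma)/2>0$ as $\eps\to0$,
and no larger limit is possible. The transition comes from a law for a single
stationary neuron, which also applies in the finite network under sustained
input. If the input rate is bounded above and away from zero, the fraction of
time during which the firing threshold vanishes tends to $(4p-3)^+$. For
$3/4<p<1$, such a neuron becomes a periodic burster, with period asymptotic to
$\log(1/\eps)/(4(1-p)\eps)$.
\end{abstract}

\section{Introduction}

A neuron that has fired repeatedly becomes harder to excite, and it recovers
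when left at rest. Models of spike-frequency adaptation usually describe these
two effects by a variable that jumps at each spike and relaxes exponentially in
between \cite{BendaHerz}. When the relaxation is slow, one expects the
stationary firing rate to be small, since the neuron must shed the effect of old
spikes before it can produce new ones. We show that this expectation can fail
when the jumps of the adaptation variable are reinforced.

Our setting is the class of stochastic networks initiated by Galves and
L\"ocherbach \cite{GL}, with the leakage mechanism of \cite{FGGL} and the replica
mean-field (RMF) description of Baccelli and Taillefumier \cite{BT}. Mean-field
models with an additional relaxing variable have been studied for synaptic
facilitation \cite{GLPP}, for neurons with leaky memory \cite{FS} and for
two-dimensional integrate-and-fire neurons \cite{Veltz}. In those models the
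jumps of the additional variable are not reinforced. It is also known that noise
and a separation of time scales can together produce almost periodic firing
\cite{MVE}.

The reinforcement considered here is that of the Elephant random walk of
Sch\"utz and Trimper \cite{ST}. This walk recalls one of its earlier steps,
repeats it with probability $p$ and reverses it otherwise. It is diffusive for
$p<3/4$ and superdiffusive for $p>3/4$ \cite{BB,Bercu}, and its returns to the
origin in the diffusive regime are described in \cite{Bertoin}. Versions with
restricted, polynomially weighted and exponentially weighted memory appear in
\cite{GS}, \cite{Laulin} and \cite{Alves}, respectively. There the walk moves at
unit speed and only the recall rule is modified. For a neuron, the speed of the
walk depends on its position, while forgetting takes place in real time.

Papageorgiou \cite{Pap} brought the Elephant rule into Galves--L\"ocherbach
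networks. Najman, Papageorgiou and da Silveira \cite{NPS} then studied a ring in
which each neuron carries a walk $S$ and a counter $K$, both updated at its own
spikes, and can fire only when its potential exceeds $\alpha S^+$. Their
Theorem~5.1 states that every invariant measure of the undriven RMF dynamics is
silent. The proof rests on the monotonicity of $K$. In their Remark~5.1 and in
their closing discussion, they propose decay of the reinforcement variables as a
possible source of active stationary regimes. To our knowledge, this extension
has not been analysed.

Here we let $S$ and $K$ relax at a common rate $\eps>0$, and we assume
$\alpha>0$ and $p<1$. The question is whether the silence theorem is stable, in
the sense that all stationary firing rates tend to zero with $\eps$. For a
leakage rate $\gamma$, Theorem~\ref{thm:rmf} shows that this holds if and only if
\[
p\le\frac{7+\gamma}{8}.
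\]
Strictly below this line the stationary rates are $O(\eps)$. When $\gamma<1$, a
matching lower bound shows that this order cannot be improved. Above the line,
arbitrarily slow forgetting supports a stationary rate close to
$(8p-7-\gamma)/2$.

The main work concerns one stationary neuron whose input rate is of order $a$,
with $a$ bounded and $a/\eps$ large. The input need not be Poisson.
Theorem~\ref{thm:fraction} shows that the threshold vanishes for a fraction of
the time close to $(4p-3)^+$, and that almost no firing takes place during the
remaining time. The limiting fraction does not depend on $\alpha$, $\gamma$ or
the input. For $3/4<p<1$, Theorem~\ref{thm:clock} shows that the two phases
alternate with asymptotically deterministic durations. Both results apply to
every neuron of the stationary finite ring under sustained input.

Our method is to apply the stationarity equation to explicit test functions. It
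draws on the moment computations behind the martingale approach to the Elephant
walk \cite{Bercu}, and on logarithmic Lyapunov functions in the style of
Lamperti \cite{Lamperti}. No result of these papers is needed in the proofs.

\section{The reinforced network with forgetting}

\subsection{Finite-volume model and nonlinear RMF process}

Throughout, $N\ge3$, $\alpha>0$, $\gamma>0$, $\eps>0$, $\eta\ge0$ and
$p\in[0,1)$. We write
\[
\rho=2p-1,\qquad \kappa=2\rho-1=4p-3,\qquad \psi(a)=\frac{a}{a+1+\gamma}.
\]
The state $(V,S,K)$ of a neuron belongs to
\[
E=\{(v,s,k)\in\{0,1,2,\ldots\}\times\mathbb R\times[1,\infty):|s|\le k\}.
\]
The jumps are those of \cite{NPS}. An input raises $v$ by one. Leakage resets
$v$ to zero at rate $\gamma$. Firing occurs at rate
$\lambda=\one_{\{v>\alpha s^+\}}$ and leads to $(0,s+\xi,k+1)$, where
$\xi=\pm1$ has probability
\[
q^{\xi}(s,k)=\frac12\Bigl(1+\xi\rho\frac sk\Bigr).
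\]
The only new feature is that, between jumps,
\begin{equation}\label{eq:flow}
\dot S=-\eps S,\qquad \dot K=-\eps(K-1).
\end{equation}
This flow preserves $E$ and the sign of $S$. In terms of the Elephant rule, an
increment of age $t$ is recalled with weight $e^{-\eps t}$, and a permanent
neutral entry of weight one keeps $K\ge1$. With input rate $I$, the generator is
\begin{align*}
\mathcal A_If(v,s,k)={}&I\,[f(v+1,s,k)-f(v,s,k)]+\gamma\,[f(0,s,k)-f(v,s,k)]\\
&+\lambda\sum_{\xi=\pm1}q^\xi(s,k)\,[f(0,s+\xi,k+1)-f(v,s,k)]-\eps\,\T f(v,s,k),
\end{align*}
where
\[
\T f=s\,\partial_sf+(k-1)\,\partial_kf.
\]
For piecewise smooth functions, $-\eps\T f$ means the right derivative along the
flow. In particular, $\T f\ge0$ when $f$ is nonincreasing along the flow.

In the finite network, $N$ neurons lie on a ring. Neuron $i$ receives the spikes
of its two neighbours and an external Poisson input of rate $\eta$, so its input
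rate is $\eta+\lambda_{i-1}+\lambda_{i+1}$. In the RMF dynamics, the neighbours'
rates are replaced by their expectations. Thus an \emph{invariant family} is a
family $(\pi_1,\ldots,\pi_N)$ of probability measures on $E$ such that $\pi_i$ is
invariant for the neuron with constant input rate
\[
a_i=\eta+\beta_{i-1}+\beta_{i+1},\qquad\text{where }\beta_j=\int_E\lambda\,d\pi_j.
\]
The family is \emph{active} if some $\beta_i$ is positive, and
\emph{homogeneous} if all the $\pi_i$ coincide. All jump rates are bounded, so
there is no explosion.

\subsection{Stationary neurons and exact identities}

We treat both networks at once. Fix $\Lambda\ge1$ and $0\le a\le\Lambda$. A
\emph{stationary neuron} is a process $X_t=(V_t,S_t,K_t)$, $t\in\mathbb R$, with
the above dynamics in some filtration, whose inputs have an intensity $I_t$ such
that $(X_t,I_t)$ is stationary and
\[
a\le I_t\le\Lambda a .
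\]
We omit the time index under expectations and write $\beta=\E[\lambda]$. For
functions of $(s,k)$, define
\[
\D f(s,k)=(k+1)\sum_{\xi=\pm1}q^\xi(s,k)\,[f(s+\xi,k+1)-f(s,k)],
\qquad
\nu(g)=\frac1\eps\,\E\Bigl[\frac{\lambda\,g(S,K)}{K+1}\Bigr].
\]
For an event $A$, we write $\nu(g;A)=\nu(g\one_A)$ and $\nu(A)=\nu(\one_A)$. The
measure $\nu$ describes the state seen at firing times, each spike being
weighted by its share of the memory.

A \emph{test function} is a measurable function that is Lipschitz and piecewise
smooth along flow lines, with $|f|+|\T f|\le Ce^{Ck}$ for some $C$.

\begin{proposition}\label{prop:identities}
Every stationary neuron has the following properties.
\begin{enumerate}
\item[(a)] Almost surely $|S|\le K-1$. All exponential moments of $K$ are
finite, with bounds depending only on $\eps$ and the exponent. Moreover,
\[
\E[K]=1+\frac\beta\eps,\qquad
\Prob(V\ge j)\le\Bigl(\frac{\Lambda a}{\Lambda a+\gamma}\Bigr)^j\quad(j\ge1).
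\]
\item[(b)] For every test function $f(s,k)$,
\begin{equation}\label{eq:balance}
\boxed{\nu(\D f)=\E[\T f].}
\end{equation}
In particular,
\begin{equation}\label{eq:mass}
1-\E[1/K]-\nu(1/K)\le\nu(1)\le1.
\end{equation}
\item[(c)] Let $g(s,k)\ge0$ be a test function with $\T g\le0$, and suppose that
$g(S,K)=0$ almost surely on $\{\alpha S\ge1\}$. Then
\[
\E[\lambda g]\ge\psi(a)\,\E[g],
\]
with equality if $I\equiv a$ and $\T g=0$.
\item[(d)] If $I\equiv a$, then
$\psi(a)(1-\alpha\beta/\eps)\le\beta\le\psi(a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Solve \eqref{eq:flow} from a starting time that tends to $-\infty$. By
stationarity the initial term tends to zero in probability, and therefore
\[
S_t=\sum_{t_j\le t}\xi_je^{-\eps(t-t_j)},\qquad
K_t=1+\sum_{t_j\le t}e^{-\eps(t-t_j)},
\]
where the $t_j$ are the firing times. Their intensity is at most one, which
gives the assertions on $S$ and $K$. Dynkin's formula now yields
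$\E[\mathcal A_If]=0$ for every test function. For $f=\one_{\{v\ge j\}}$ this reads
\begin{equation}\label{eq:level}
\E[I;V=j-1]=\gamma\,\Prob(V\ge j)+\E[\lambda;V\ge j].
\end{equation}
Hence $(\Lambda a+\gamma)\Prob(V\ge j)\le\Lambda a\,\Prob(V\ge j-1)$, which
completes (a).

Equation \eqref{eq:balance} is $\E[\mathcal A_If]=0$ for functions that do not
depend on $v$. To obtain \eqref{eq:mass}, take $f=\log k$, for which
$1\le\D f\le1+1/k$ and $\T f=1-1/k$.

In (c), we have $\lambda=\one_{\{V>0\}}$ whenever $g>0$. The test function
$\one_{\{v>0\}}g$ vanishes after every leakage or firing event, so
\[
\E[I(1-\lambda)g]=(1+\gamma)\E[\lambda g]+\eps\,\E[\T g;V>0].
\]
Both claims follow.

For (d), equation \eqref{eq:level} with $j=1$ gives
$a=(a+\gamma)\Prob(V>0)+\beta\ge(a+\gamma+1)\beta$. For the lower bound, apply
(c) to $g=(1-\alpha s^+)^+$ and use $\E[S^+]\le\E[K]-1=\beta/\eps$.
\end{proof}

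\subsection{Existence of invariant measures}

Let $\Gamma(a)$ be the set of firing rates of the invariant probability measures
of the neuron with constant input rate $a\ge0$.

\begin{proposition}\label{prop:existence}
The finite network has an invariant probability measure, and each $\Gamma(a)$ is
a nonempty compact interval. If $b_0\in[0,1]$ and
$\max\Gamma(\eta+2b_0)\ge b_0$, then there is a homogeneous invariant family with
firing rate in $[b_0,1]$.
\end{proposition}

\begin{proof}
Construct the neuron by thinning Poisson clocks of bounded rate with uniform
marks. The discontinuity set of $\lambda$ is $\{v=\alpha s\ge1\}$, and the flow
meets it at most once between two jumps. Almost surely, no clock rings at such an
instant and no mark equals the level with which it is compared. Hence, if the
initial states and input rates converge, the corresponding processes eventually
make the same jumps on any bounded time interval. The semigroup is therefore
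Feller, jointly in the initial state and in $a$.

The potential is at most $V_0$ plus the number of inputs since the last ring of
the leakage clock. Also $K_t\le K_0+\sum e^{-\eps(t-t_j)}$, where the sum is over
the rings of the firing clock in $(0,t]$. The time marginals are thus tight, and
the Krylov--Bogoliubov theorem gives an invariant measure. The same argument
applies to the finite network.

By Proposition~\ref{prop:identities}(a), for bounded $a$ the invariant measures
form a tight family under which $K$ is uniformly integrable. Weak limits are
invariant by the joint Feller property, and the rate $\eps(\E[K]-1)$ passes to
the limit. So $\Gamma$ has a closed graph. Its values are intervals, because
mixtures of invariant measures are invariant.

Finally, the two sets
\[
\{b\in[b_0,1]:\max\Gamma(\eta+2b)\ge b\},\qquad
\{b\in[b_0,1]:\min\Gamma(\eta+2b)\le b\}
\]
are closed, cover $[b_0,1]$, and contain $b_0$ and $1$ respectively. They have a
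common point $b$, and then $b\in\Gamma(\eta+2b)$.
\end{proof}

\section{The stationary neuron under slow forgetting}

In this section we consider a stationary neuron and set
\[
n=\frac a\eps,\qquad L=\log n,\qquad \omega(n)=\frac{\log\log n}{\log n}.
\]
The number $n$ is the order of the largest number of spikes that the neuron can
hold in memory. We always assume $n\ge n_0$. The threshold $n_0$ and the positive
constants $c,C$, which may change from line to line, depend only on
$\alpha,\gamma,p$ and $\Lambda$. In particular, the estimates remain valid when
$a$ tends to zero. Since $\psi(a)\ge ca$, every function $g$ as in
Proposition~\ref{prop:identities}(c) satisfies
\begin{equation}\label{eq:convert}
\E[g]\le\frac Cn\,\nu\bigl((K+1)g\bigr).
\end{equation}

We use the coordinates
\[
x=\max\{-s,0\},\qquad y=\frac{x^2}{k},\qquad z=\frac{s}{\sqrt k},
\]
and write $Y,Z$ for the corresponding random variables. A hat denotes the value
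just after a firing. Note that $y\le x\le k$, so that $1/k\le2/(1+y)$. Direct
computation gives
\begin{equation}\label{eq:y}
\T y=\Bigl(1+\frac1k\Bigr)y,\qquad \D y=\kappa y+1\quad\text{if }s\le-1.
\end{equation}
The second identity is the source of the constant $4p-3$. In every state,
$(k+1)(\hat y-y)=\hat x^2-x^2-y$ has absolute value at most $3x+1$. Hence
\begin{equation}\label{eq:yjump}
|\hat y-y|\le3,\qquad (k+1)(\hat y-y)^2\le10(1+y),\qquad |\D y-\kappa y|\le7.
\end{equation}
In particular $(1+\hat y)/(1+y)\ge1/4$. A second-order expansion of the logarithm
and \eqref{eq:y} then give
\begin{equation}\label{eq:log}
\bigl|\D\log(1+y)-\kappa\bigr|\le\frac{C}{1+y},\qquad
0\le\one_{\{s\le0\}}-\T\log(1+y)\le\frac{\one_{\{s\le0\}}}{1+y}.
\end{equation}

\subsection{Size of the threshold and of the counter}

Leakage makes it exponentially hard to reach a high threshold. As a result, very
few spikes are emitted unless $S$ is negative.

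\begin{proposition}\label{prop:barrier}
Let $C_0=\Lambda+3$. There is $H\in[1,CL]$ such that
\[
\nu(S>H)\le\frac Cn,\qquad
\E[\lambda;S\ge-1]\le C\eps L^2,\qquad
\Prob(K>C_0n)\le\frac Cn.
\]
\end{proposition}

\begin{proof}
On $\{\lambda=1\}$ we have $V\ge1$ and $S^+<V/\alpha$. The geometric bound in
Proposition~\ref{prop:identities}(a) therefore provides a constant
$\theta\in(0,1)$ with $\E[\lambda e^{\theta S^+}]\le Ca$. Applying
\eqref{eq:balance} to $e^{\theta s^+}$, we obtain
\[
\theta\,\E[S^+e^{\theta S^+}]\le\frac{e^\theta}{\eps}\,\E[\lambda e^{\theta S^+}]\le Cn.
\]
Set $H=4L/\theta$. For $s>H$ we have $(1+s)^2\le Cn^{-2}e^{\theta s}$. Thus
$\nu((1+S)^2;S>H)\le C/n$, which implies the first estimate. Using
$\nu(1)\le1$, we also get
\begin{equation}\label{eq:square}
\E[(1+S^+)^2]+\nu\bigl((1+S^+)^2\bigr)\le CL^2.
\end{equation}

Next let $f=((s+2)^+)^2$. For $s\ge-1$ we have
$\D f=(k+1)(1+2\rho s(s+2)/k)$. For $s<-1$, convexity gives
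$\D f\ge2\rho s(s+2)^+(k+1)/k\ge-4$. Consequently,
\[
\D f\ge(k+1)\one_{\{s\ge-1\}}-4(1+s^+)^2,\qquad \T f\le2(1+s^+)^2,
\]
and the second estimate follows from \eqref{eq:balance} and \eqref{eq:square}.

Finally, let $\zeta=(k+\one_{\{v>0\}}-\Lambda n-2)^+$. This quantity is unchanged
by firing, does not increase at leakage, and increases by at most one at an
input. Where $\zeta>0$, we have $k-1\ge\zeta+\Lambda n$. Hence
\[
\mathcal A_I\zeta^2\le\Lambda a(2\zeta+1)-2\eps\zeta(\zeta+\Lambda n)
=\Lambda a-2\eps\zeta^2,
\]
so $\E[\zeta^2]\le\Lambda n/2$. Since $K>C_0n$ implies $\zeta>n$, the third
estimate follows.
\end{proof}

\subsection{Transitions between the two phases}

We now show that the neuron is rarely found with $S\le0$ and $Y$ of order one.
The reason is that a negative excursion which raises $K$ to order $n$ must
usually start from a much smaller counter. By \eqref{eq:mass}, such excursions
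occur at rate $O(\eps/L)$. The following proof implements this with one test
function.

\begin{proposition}\label{prop:time}
For every $R\ge2$,
\[
\E\Bigl[\frac{R}{R+Y};S\le0\Bigr]\le C\,\frac{\log R}{L}.
\]
\end{proposition}

\begin{proof}
Put
\[
u=\frac{\sqrt n\,x}{k},\qquad w(u)=\log\frac{1+u}{1+u/R}.
\]
The function $w$ is increasing and concave, with $0\le w(u)\le\min\{u,\log R\}$.
Uniformly in $R\ge2$,
\[
w''\le-c\quad\text{on }[0,2],\qquad
uw'(u)\ge\frac14\,\frac{R}{R+u}\quad\text{for }u\ge1.
\]
Let $m(k)$ be zero for $k\le n^{2/3}$, one for $k\ge n^{5/6}$, and affine in
$\log k$ in between. Then $0\le\D m\le12/L$. Both $u$ and $m$ are nonincreasing
along the flow. So \eqref{eq:balance}, applied to $w(u)m(k)$, gives
\begin{equation}\label{eq:wm}
0\le\nu\bigl(m(K+1)\,\D w\bigr)+\frac{12\log R}{L}.
\end{equation}

If $s>-1$, then $\hat u\le2\sqrt n/(k+1)$, so $\D w\le2\sqrt n$. Also
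$m(k+1)\le(k+1)n^{-2/3}$. By Proposition~\ref{prop:barrier}, these states
contribute at most $Cn^{-1/6}L^2$ to \eqref{eq:wm}.

If $s\le-1$, then $\D u=-(1-\rho)u$, and concavity gives
$\D w\le-(1-\rho)uw'(u)\le0$. Let
\[
G=\{s\le-1,\ n^{5/6}\le k\le2C_0n\}.
\]
On $G\cap\{u\le1\}$ we have $x/k\le1/2$, and
\[
|\hat u-u|=\frac{\sqrt n}{k+1}\Bigl|\xi+\frac xk\Bigr|
\in\Bigl[\frac{\sqrt n}{2(k+1)},\,1\Bigr].
\]
There the second-order term gives $\D w\le-cn/(k+1)\le-c$. Altogether,
$\D w\le-cR/(R+u)$ on $G$, and \eqref{eq:wm} implies
\begin{equation}\label{eq:G}
\nu\Bigl(\frac{R}{R+u};G\Bigr)\le C\,\frac{\log R}{L}.
\end{equation}

It remains to pass from $\nu$ to $\Prob$. Apply \eqref{eq:convert} to
\[
g=\one_{\{s\le0\}}\,\frac{R}{R+y}\,\min\Bigl\{1,\Bigl(2-\frac{k}{C_0n}\Bigr)^+\Bigr\},
\]
which is nondecreasing along the flow. Since $y=ku^2/n$, on $G$ we have
\[
\frac{k+1}{n}\,g\le\frac{2R}{Rn/k+u^2}\le\frac{CR}{R+u}.
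\]
The states with $k<n^{5/6}$ contribute at most $Cn^{-1/6}$ to the right side of
\eqref{eq:convert}, and those with $s>-1$ contribute at most $CL^2/n$. Hence
$\E[g]\le C\log R/L$ by \eqref{eq:G}. The bound on $\Prob(K>C_0n)$ removes the
cutoff.
\end{proof}

The next result uses superdiffusivity. It says that almost all the mass of $\nu$
lies on states with $S$ far below $-\sqrt K$.

\begin{proposition}\label{prop:spike}
If $3/4<p<1$, then
\[
\nu\Bigl(\frac1{1+Y}\Bigr)+\E\Bigl[\frac1K\Bigr]\le C\omega(n).
\]
\end{proposition}

\begin{proof}
Here $0<\kappa<1$. We cover the state space from left to right.

\step{Step 1: The region $S\le0$.}

For $-1<s\le0$, the inequality $(1+x)^2\ge4x$ gives
\[
\D y=\frac12\Bigl(1+\frac{\rho x}{k}\Bigr)(1+x)^2-x^2-y\ge\frac12+\kappa y.
\]
Together with \eqref{eq:y}, this shows that $\D y\ge\kappa(1+y)/2$ for all
$s\le0$. Take $R=40/\kappa$ and $f=y/(R+y)$. We have
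\[
\hat f-f=\frac{R}{(R+y)^2}\Bigl[\hat y-y-\frac{(\hat y-y)^2}{R+\hat y}\Bigr].
\]
By \eqref{eq:yjump}, $\D f\ge c/(1+y)$ for $s\le0$. For $s>0$ we have $f=0$, so
$\D f\ge0$. Moreover $\T f\le C\one_{\{s\le0\}}/(1+y)$. Equation
\eqref{eq:balance} and Proposition~\ref{prop:time} yield
\begin{equation}\label{eq:neg}
\nu\Bigl(\frac1{1+Y};S\le0\Bigr)\le\frac CL.
\end{equation}

\step{Step 2: The region $0<Z\le1$.}

Choose an integer $M$ with $(1-p)(M-1)\ge4$, and put $h(z)=((2-z)^+)^M$. We
claim that
\begin{equation}\label{eq:h}
\D h\ge\one_{\{z\le1\}},\qquad \T h\le0\qquad\text{for }s\ge0.
\end{equation}
The second inequality holds because $\T z=(k+1)z/(2k)$. For the first, the mean
of $\hat z-z$ is
\[
z\Bigl[\Bigl(1+\frac\rho k\Bigr)\sqrt{\frac k{k+1}}-1\Bigr]
\le z\Bigl[\sqrt{1+\frac1k}-1\Bigr]\le\frac z{k+1}.
\]
With probability at least $1-p$ we have $\xi=-1$, and then
$\hat z-z\le-(k+1)^{-1/2}$. Since $h$ is convex, and $h$ and $h''$ are
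nonincreasing,
\[
\D h\ge\frac{1-p}2\,h''(z)-z|h'(z)|\ge M\bigl((2-z)^+\bigr)^{M-2}.
\]
The last step uses $z(2-z)\le1$. This proves \eqref{eq:h}.

Let $\tilde h$ be a $C^2$ function equal to $h$ on $[-1,\infty)$ and constant on
$(-\infty,-2]$. For $s>0$ we have $\hat z>-1$, so \eqref{eq:h} also holds for
$\tilde h$. For $z<-5$ we have $\hat z<-2$, so $\D\tilde h=\T\tilde h=0$. For
$-5\le z\le0$, the mean and the second moment of $\hat z-z$ are $O(1/(k+1))$, so
$|\D\tilde h|+|\T\tilde h|\le C$. By \eqref{eq:balance}, \eqref{eq:neg} and
Proposition~\ref{prop:time},
\begin{equation}\label{eq:mid}
\nu(0<Z\le1)\le C\nu(-5\le Z\le0)+C\,\Prob(-5\le Z\le0)\le\frac CL.
\end{equation}

\step{Step 3: The region $Z>1$.}

With $H$ from Proposition~\ref{prop:barrier}, let $\ell=\log(1+H)$ and
\[
f=\min\{f_1,f_2\},\qquad f_1=\ell\,(z^+)^2,\qquad f_2=\log\Bigl(1+\frac{Hs^+}k\Bigr).
\]
This function is nonincreasing along the flow, so $\nu(\D f)\ge0$. Wherever
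$f=f_j$, we have $\D f\le\D f_j$. For $s\ge1$,
\[
\D f_1=\ell(\kappa z^2+1),\qquad \D f_2\le-(1-\rho)\,\frac{Hs/k}{1+Hs/k},
\]
by the reflection of \eqref{eq:y} and by concavity.

If $z>1$, then $s>1$ and $f=f_2$, so $\D f\le0$. If in addition $s\le H$, then
$Hs/k\ge z^2>1$ and $\D f\le-(1-\rho)/2$. If $s\ge1$ and $z\le1$, then
$\D f\le2\ell$. If $|s|<1$, then $\hat f\le4\ell/(k+1)$, so $\D f\le4\ell$.
Finally, $\D f=0$ for $s\le-1$. Using \eqref{eq:neg} and \eqref{eq:mid}, we find
\[
\frac{1-\rho}2\,\nu(Z>1,\ S\le H)\le4\ell\,\nu(S>-1,\ Z\le1)\le\frac{C\log L}{L}.
\]
Since $\nu(S>H)\le C/n$, the three steps prove that
$\nu(1/(1+Y))\le C\omega(n)$.

\step{Step 4: Small values of the counter.}

Equation \eqref{eq:balance} for $f=1/k$ gives
\[
\E\Bigl[\frac{K-1}{K^2}\Bigr]=\nu\Bigl(\frac1K\Bigr)
\le2\nu\Bigl(\frac1{1+Y}\Bigr).
\]
Because $S\le K-1$, we may apply \eqref{eq:convert} to $g=(1-\alpha(k-1))^+$,
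and this gives $\E[g]\le C/n$. The inequality $1/k\le C((k-1)/k^2+g)$ completes
the proof.
\end{proof}

\subsection{The fraction of time with zero threshold}

When $S\le0$ the threshold is zero, and the neuron fires as if it had no memory.
We can now compute how often this happens.

\begin{theorem}\label{thm:fraction}
Let $p\in[0,1)$. Every stationary neuron with $n=a/\eps\ge n_0$ satisfies
\[
\boxed{\bigl|\Prob(S\le0)-(4p-3)^+\bigr|\le C\,\frac{\log\log n}{\log n}}
\]
and $\E[\lambda;S>0]\le Ca(\log n)^2/n$. If the input rate is constant and equal
to $a$, then
\begin{equation}\label{eq:response}
\Bigl|\frac{\beta}{\psi(a)}-(4p-3)^+\Bigr|\le C\omega(n).
\end{equation}
\end{theorem}

\begin{proof}
Let $f=\log(L+y)$. By concavity, \eqref{eq:y} and \eqref{eq:yjump},
\[
\D f\le\frac{\kappa y+7}{L+y}\le\kappa^++\frac7L,\qquad \T f\ge\frac y{L+y}.
\]
Since $\nu(1)\le1$, equation \eqref{eq:balance} gives
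$\E[Y/(L+Y)]\le\kappa^++7/L$. Adding Proposition~\ref{prop:time} with $R=L$, we
obtain
\[
\Prob(S\le0)\le\kappa^++C\omega(n).
\]
This proves the first assertion for $p\le3/4$.

For $p>3/4$, apply \eqref{eq:balance} to $\log(1+y)$. By \eqref{eq:log},
\[
\Prob(S\le0)\ge\kappa\,\nu(1)-C\nu\Bigl(\frac1{1+Y}\Bigr).
\]
By \eqref{eq:mass} and Proposition~\ref{prop:spike}, the right side is at least
$\kappa-C\omega(n)$.

The bound on $\E[\lambda;S>0]$ is contained in Proposition~\ref{prop:barrier}.
For constant input, Proposition~\ref{prop:identities}(c) with
$g=\one_{\{s\le0\}}$ gives $\E[\lambda;S\le0]=\psi(a)\Prob(S\le0)$, and
\eqref{eq:response} follows.
\end{proof}

\subsection{Periodic bursting}

We next describe how the two phases are arranged in time. For $3/4<p<1$, set
\[
T_p=\frac1{1-\kappa}=\frac1{4(1-p)}.
\]
Let $B_\infty$ be the $T_p$-periodic function that equals $0$ on $[0,1)$ and $1$
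on $[1,T_p)$.

\begin{theorem}\label{thm:clock}
Fix $\alpha,\gamma,\Lambda$ and $3/4<p<1$. Consider a sequence of stationary
neurons with $n=a/\eps\to\infty$, and put
\[
B(\tau)=\one\bigl\{S_{\tau L/\eps}\le0\bigr\},\qquad\tau\in\mathbb R.
\]
Then $B$ converges in law in $L^1_{\mathrm{loc}}(\mathbb R)$ to
$B_\infty(\cdot+U)$, where $U$ is uniform on $[0,T_p]$.
\end{theorem}

\begin{proof}
We work in the rescaled time $\tau$, on a fixed window $[-T,T]$. The symbol
$o(1)$ denotes quantities that tend to zero in probability, uniformly over the
times in the window.

\step{Step 1: A coordinate that moves at two constant speeds.}

Let
\[
F=\log(1+y)+\kappa\log\frac nk,\qquad
\Xi(\tau)=\frac1L\,F(S_{\tau L/\eps},K_{\tau L/\eps}).
\]
By \eqref{eq:yjump} and \eqref{eq:log},
\begin{gather*}
|\D F|\le\frac C{1+y},\qquad (\hat F-F)^2\le\frac C{k+1},\\
\bigl|\T F-(\one_{\{s\le0\}}-\kappa)\bigr|\le\frac{\one_{\{s\le0\}}}{1+y}+\frac1k.
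\end{gather*}
The drift of $\Xi$ is $\lambda\,\D F/(\eps(K+1))-\T F$. By
Propositions~\ref{prop:time} and~\ref{prop:spike}, it differs from $\kappa-B$ by
at most $C\omega(n)$ in mean. The martingale part of $\Xi$ has expected
quadratic variation at most $CT\nu(1)/L$ on the window. Doob's inequality gives
\begin{equation}\label{eq:fluid}
\Xi(\tau')-\Xi(\tau)=\int_\tau^{\tau'}(\kappa-B(r))\,dr+o(1).
\end{equation}
When $K\le C_0n$, we have $-C/L\le\Xi\le1+C/L$. The other times in the window
have total length $o(1)$, by Proposition~\ref{prop:barrier}. So \eqref{eq:fluid}
implies that, throughout the window,
\begin{equation}\label{eq:range}
-o(1)\le\Xi\le1+o(1).
\end{equation}

\step{Step 2: Bursts end at level $0$.}

Call a time in the window \emph{good} if $Y\ge4$ and $K\ge n/L$ at that time.
Proposition~\ref{prop:time} gives $\Prob(S\le0,\,Y<4)\le C/L$. Inequality
\eqref{eq:convert}, with $g=\one_{\{s\le0\}}(2-kL/n)^+$, gives
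$\Prob(S\le0,\,K<n/L)\le C/L$. Hence the times in the window at which $S\le0$
and which are not good have total length $o(1)$.

An \emph{excursion} is a maximal time interval on which $S\le0$, and a
\emph{burst} is an excursion containing a good time. Suppose that a burst ends at
a time $\sigma'$ in the window. It then contains a good time within $o(1)$ of
$\sigma'$. By \eqref{eq:flow}, the quantity $L^{-1}\log K$ decreases at speed at
most one in rescaled time. So $L^{-1}\log K\ge1-o(1)$ at time $\sigma'$. Since
$Y=0$ at that time, \eqref{eq:range} gives
\begin{equation}\label{eq:end}
\Xi(\sigma')=o(1).
\end{equation}

\step{Step 3: Bursts start at level $\kappa$.}

An excursion starts with a spike emitted from $S>0$, and just after this spike
$-1<S\le0$. By Proposition~\ref{prop:barrier}, the expected number of excursions
starting in the window is at most
\[
\frac{2TL}\eps\,\E[\lambda;S>0]\le CTL^3.
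\]
Consider one that starts with $K>L^8$. Stop it at the first time $\vartheta$ at
which $S>0$, or $Z\le-2$, or $K\le L^8$, or the window ends. The operators $\D$
and $\T$ commute with the reflection $s\mapsto-s$. Hence, by \eqref{eq:h}, the
process $h(-Z)$ stopped at $\vartheta$ is a submartingale. It starts from at
least $(2-L^{-4})^M$. Since $K\ge L^8$ and $S\le1$ up to and including
$\vartheta$, it never exceeds $(2+L^{-4})^M$. It vanishes when $Z\le-2$.
Therefore, conditionally on the past at the start of the excursion,
\[
\Prob(Z_\vartheta\le-2)\le1-\Bigl(\frac{2-L^{-4}}{2+L^{-4}}\Bigr)^M\le ML^{-4}.
\]
We sum over the excursions. With probability at least $1-CT/L$, every burst that
starts at a time $\sigma$ in the window contains a time $\tau_1\in[\sigma,T]$ at
which $K\le L^8$. Then $\Xi(\tau_1)\ge\kappa-o(1)$. As $B=1$ on
$[\sigma,\tau_1]$, equation \eqref{eq:fluid} gives $\Xi(\sigma)\ge\kappa-o(1)$.
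On the other hand, $Y\le1$ and $K\ge1$ at time $\sigma$. Thus
\begin{equation}\label{eq:start}
\Xi(\sigma)=\kappa+o(1).
\end{equation}

\step{Step 4: Identification of the limit.}

Up to $o(1)$, the process $\Xi$ decreases at speed $1-\kappa$ during bursts. It
increases at speed $\kappa$ between them, because the integral of $B$ over the
part of the window outside bursts is $o(1)$. By \eqref{eq:end} and
\eqref{eq:start}, each burst contained in the window has length
$\kappa/(1-\kappa)+o(1)$, and each gap between consecutive bursts has length
$1+o(1)$. By \eqref{eq:range}, the incomplete bursts or gaps at the ends of the
window have length at most $\max\{1/\kappa,1/(1-\kappa)\}+o(1)$.

Since $T$ is arbitrary and $1+\kappa/(1-\kappa)=T_p$, the distance in
$L^1_{\mathrm{loc}}$ from $B$ to the set of translates of $B_\infty$ tends to
zero in probability. This set is compact and is homeomorphic to a circle. Hence
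every subsequence has a further subsequence converging in law to a random
translate of $B_\infty$. The limit is stationary, so its phase is uniform.
\end{proof}

In real time, the quiet phase lasts about $L/\eps$. This is the time needed to
forget a counter of size $n$. Once the counter is small, a superdiffusive
negative excursion can begin, and it raises $Y$ to about $n^\kappa$ by the time
the counter has returned to order $n$. The burst then continues while $\log Y$
decays, at rate $(1-\kappa)\eps$.

\begin{corollary}
Fix $\eta>0$ and $p\in[0,1)$. Under any invariant measure of the finite network,
every neuron satisfies
\[
\bigl|\Prob(S_i\le0)-(4p-3)^+\bigr|\le C\omega(1/\eps)
\]
for small $\eps$, with $C=C(\alpha,\gamma,p,\eta)$ independent of $N$. If
$p>3/4$, every neuron has the periodic limit of Theorem~\ref{thm:clock} as
$\eps\to0$.
\end{corollary}

\begin{proof}
The input intensity lies in $[\eta,\eta+2]$. Apply the two theorems with
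$a=\eta$ and $\Lambda=\max\{\eta,1+2/\eta\}$.
\end{proof}

\section{Invariant measures and active stationarity}

We return to the RMF dynamics. The following theorem shows exactly when the
silence theorem of \cite{NPS} is stable under slow forgetting. Put
\[
\beta_*=\kappa-\frac{1+\gamma}2=\frac{8p-7-\gamma}{2}.
\]

\begin{theorem}\label{thm:rmf}
Let $\eta=0$, $\alpha>0$, $\gamma>0$ and $p\in[0,1)$. The constants below depend
only on $\alpha,\gamma$ and $p$.
\begin{enumerate}
\item[(i)] If $\gamma\ge1$, there is no active invariant family. If $\gamma<1$,
there is an active homogeneous invariant family for every $\eps>0$, and every
active invariant family satisfies
\[
\min_i\beta_i\ge\frac{(1-\gamma)\,\eps}{2(\alpha+\eps)}.
\]
\item[(ii)] If $p<(7+\gamma)/8$, every invariant family satisfies
$\max_i\beta_i\le C\eps$.
\item[(iii)] If $p\ge(7+\gamma)/8$ and $\eps$ is small enough, every invariant
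family satisfies $\max_i\beta_i\le\beta_*+C\omega(1/\eps)$. Moreover, there is an
active homogeneous invariant family with $|\beta_i-\beta_*|\le C\omega(1/\eps)$.
\end{enumerate}
In particular, with the supremum taken over all invariant families,
\[
\boxed{\lim_{\eps\to0}\ \sup_{\boldsymbol\pi}\ \max_i\beta_i
=\Bigl(\frac{8p-7-\gamma}{2}\Bigr)^+.}
\]
\end{theorem}

\begin{proof}
Each $\pi_i$ defines a stationary neuron with constant input rate $a_i\le2$, so
we may take $\Lambda=2$. For an active family, write
$\overline b=\max_i\beta_i>0$ and $\underline b=\min_i\beta_i$.

\step{Step 1: Proof of (i).}

Proposition~\ref{prop:identities}(d) gives $\overline b\le\psi(2\overline b)$,
that is, $\overline b\le(1-\gamma)/2$. This is impossible if $\gamma\ge1$.

Let $\gamma<1$ and $b_1=(1-\gamma)\eps/(2(\alpha+\eps))$. For $0<b<b_1$, we have
\begin{equation}\label{eq:small}
\psi(2b)(1-\alpha b/\eps)>b.
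\end{equation}
By Proposition~\ref{prop:identities}(d), a neuron with input rate at least $2b$
therefore has firing rate greater than $b$. Proposition~\ref{prop:existence},
with $b_0=b_1/2$, provides an active homogeneous family.

In any active family, a positive input rate forces a positive firing rate, again
by Proposition~\ref{prop:identities}(d). Going around the ring, we get
$\underline b>0$. All input rates are at least $2\underline b$, so
\eqref{eq:small} excludes $\underline b<b_1$.

\step{Step 2: The upper bounds.}

Choose $i$ with $\beta_i=\overline b$. Since $\beta_i\le\psi(a_i)\le a_i$, we
have $\overline b\le a_i\le2\overline b$. We may assume that $\omega$ is
decreasing on $[n_0,\infty)$. If $\overline b\ge n_0\eps$, then
\eqref{eq:response} gives
$\overline b\le\psi(2\overline b)(\kappa^++C\omega(\overline b/\eps))$, or
equivalently
\begin{equation}\label{eq:upper}
\overline b\le\kappa^+-\frac{1+\gamma}2+C\omega(\overline b/\eps).
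\end{equation}
In case (ii) we have $\kappa^+<(1+\gamma)/2$. Then \eqref{eq:upper} bounds
$\omega(\overline b/\eps)$ from below, so $\overline b/\eps\le C$.

In case (iii), either $\overline b\le\sqrt\eps$, or \eqref{eq:upper} gives
$\overline b\le\beta_*+C\omega(\eps^{-1/2})$. Both alternatives imply the stated
upper bound.

\step{Step 3: Construction of the family in (iii).}

Since $p<1$, the hypothesis of (iii) forces $\gamma<1$. If $\beta_*=0$, the family
from (i) has the required property by Step~2.

Suppose that $\beta_*>0$, and put $b_0=\beta_*/2$. By \eqref{eq:response},
uniformly over $b\in[b_0,1]$ and $\beta\in\Gamma(2b)$,
\[
\frac\beta b=\frac{\kappa+O(\omega(1/\eps))}{\kappa+b-\beta_*}.
\]
For $b=b_0$ and small $\eps$, this ratio exceeds one.
Proposition~\ref{prop:existence} gives a homogeneous family with rate
$b\in[b_0,1]$. For that family the ratio equals one, so
$b=\beta_*+O(\omega(1/\eps))$.
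\end{proof}

\begin{remark}
For $p>(7+\gamma)/8$, the representative neuron of the family in (iii) satisfies
the hypotheses of Theorem~\ref{thm:clock}, with $L\sim\log(1/\eps)$. The constant
population rate is thus produced by neurons that burst almost periodically, with
uniformly distributed phases.
\end{remark}

Under sustained input, all invariant families have the same limiting rate.

\begin{corollary}\label{cor:driven}
Fix $\eta>0$ and $p\in[0,1)$. Invariant families exist for every $\eps>0$. As
$\eps\to0$, their rates $\beta_i$ converge, uniformly over $i$ and over the
families, to the unique solution $b\in[0,1]$ of
\[
b=(4p-3)^+\,\frac{\eta+2b}{\eta+2b+1+\gamma}.
\]
This solution is zero for $p\le3/4$ and is strictly increasing in $p$ on
$[3/4,1)$.
\end{corollary}

\begin{proof}
Existence is Proposition~\ref{prop:existence} with $b_0=0$. The function
$\Phi(b)=\kappa^+\psi(\eta+2b)-b$ is concave. It equals $-b$ if $\kappa\le0$, and
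it satisfies $\Phi(0)>0>\Phi(1)$ otherwise. In both cases it has a unique zero in
$[0,1]$, and it is positive before this zero and negative after it. Applying
\eqref{eq:response} at the indices of the largest and smallest rates gives
\[
\Phi\bigl(\max_i\beta_i\bigr)\ge-C\omega(1/\eps),\qquad
\Phi\bigl(\min_i\beta_i\bigr)\le C\omega(1/\eps).
\]
This proves the convergence. The monotonicity holds because $\Phi$ is strictly
increasing in $p$ on $[3/4,1)$.
\end{proof}

\section{Discussion}

The theorem of \cite{NPS} on the absence of active stationarity has a
quantitative extension to slow forgetting when $p<(7+\gamma)/8$. The stationary
firing rates are then at most of order $\eps$, and for $\gamma<1$ this order is
attained. Above that line no such extension is possible. The critical value has
a simple interpretation. A spike reaches two neurons. Each has zero threshold
with probability close to $4p-3$, and it then fires before leaking with
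probability $1/(1+\gamma)$. Activity of order one requires the product
$2(4p-3)/(1+\gamma)$ to exceed one.

Forgetting also changes the role of $p$. In the simulations of \cite{NPS}, which
start from positive reinforcement and have no forgetting, larger values of $p$
suppress firing more strongly. Corollary~\ref{cor:driven} shows that the order
is reversed in the stationary RMF dynamics with slow forgetting. The two
statements concern different regimes and do not conflict. In stationarity the
initial sign has been forgotten. The quiet phase then has a length that is
independent of $p$ to leading order, while stronger reinforcement lengthens the
bursts.

Our results have several limits. They concern the decay rule \eqref{eq:flow},
and other forgetting mechanisms may give other constants. The case $p=1$ is not
covered. The error bounds are logarithmic in $\eps$, so the limits need not be
accurate at moderate forgetting rates. Theorem~\ref{thm:rmf} concerns the RMF
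dynamics only, since the undriven finite ring is eventually absorbed in silence.
Finally, we have not proved that the active invariant families are unique or
attracting. It remains open whether the individual bursting cycles can
synchronize into a periodic solution of the nonlinear equation.

\begin{thebibliography}{99}

\bibitem{Alves}
G.~A. Alves, J.~M. de Ara\'ujo, J.~C. Cressoni, L.~R. da Silva, M.~A.~A. da Silva
and G.~M. Viswanathan, Superdiffusion driven by exponentially decaying memory,
\emph{J. Stat. Mech.} (2014), P04026.

\bibitem{BT}
F.~Baccelli and T.~Taillefumier, Replica-mean-field limits for intensity-based
neural networks, \emph{SIAM J. Appl. Dyn. Syst.} 18 (2019).

\bibitem{BB}
E.~Baur and J.~Bertoin, Elephant random walks and their connection to
P\'olya-type urns, \emph{Phys. Rev. E} 94 (2016).

\bibitem{BendaHerz}
J.~Benda and A.~V.~M. Herz, A universal model for spike-frequency adaptation,
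\emph{Neural Comput.} 15 (2003).

\bibitem{Bercu}
B.~Bercu, A martingale approach for the elephant random walk,
\emph{J. Phys. A} 51 (2018).

\bibitem{Bertoin}
J.~Bertoin, Counting the zeros of an elephant random walk,
\emph{Trans. Amer. Math. Soc.} 375 (2022).

\bibitem{FGGL}
P.~A. Ferrari, A.~Galves, I.~Grigorescu and E.~L\"ocherbach, Phase transition for
infinite systems of spiking neurons, \emph{J. Stat. Phys.} 172 (2018).

\bibitem{FS}
C.~Fonte and V.~Schmutz, Long time behavior of an age- and leaky
memory-structured neuronal population equation, \emph{SIAM J. Math. Anal.} 54
(2022).

\bibitem{GL}
A.~Galves and E.~L\"ocherbach, Infinite systems of interacting chains with memory
of variable length: a stochastic model for biological neural nets,
\emph{J. Stat. Phys.} 151 (2013).

\bibitem{GLPP}
A.~Galves, E.~L\"ocherbach, C.~Pouzat and E.~Presutti, A system of interacting
neurons with short term synaptic facilitation, \emph{J. Stat. Phys.} 178 (2020).

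\bibitem{GS}
A.~Gut and U.~Stadtm\"uller, The elephant random walk with gradually increasing
memory, arXiv:2110.13497.

\bibitem{Lamperti}
J.~Lamperti, Criteria for the recurrence or transience of stochastic process I,
\emph{J. Math. Anal. Appl.} 1 (1960).

\bibitem{Laulin}
L.~Laulin, Introducing smooth amnesia to the memory of the elephant random walk,
arXiv:2204.10542.

\bibitem{MVE}
C.~B. Muratov, E.~Vanden-Eijnden and W.~E, Self-induced stochastic resonance in
excitable systems, \emph{Physica D} 210 (2005).

\bibitem{NPS}
F.~A. Najman, I.~Papageorgiou and S.~K.~C.~A. da Silveira, Spiking neural networks
with Elephant reinforcement, arXiv:2608.12839.

\bibitem{Pap}
I.~Papageorgiou, Elephant reinforced Galves--L\"ocherbach networks,
arXiv:2608.10183.

\bibitem{ST}
G.~M. Sch\"utz and S.~Trimper, Elephants can always remember: exact long-range
memory effects in a non-Markovian random walk, \emph{Phys. Rev. E} 70 (2004),
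045101.

\bibitem{Veltz}
R.~Veltz, Analysis of a mean-field limit of interacting two-dimensional nonlinear
integrate-and-fire neurons, arXiv:2508.19134.

\end{thebibliography}

\end{document}
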